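\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Identifiability and Exact Recovery of Interfaces in Two-Phase Nonlocal Diffusion Models}}
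\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
We ask whether one solution of a nonlocal Dirichlet problem with finite horizon determines the interface between two materials. The kernel is an even convolution kernel, weighted by constants $a$ and $b$ within the phases and by a constant $c$, strictly between them, across the interface. Inclusions stay one horizon away from the boundary. For square integrable kernels and continuous forcing terms, the indicator function of the inclusion solves a linear equation whose integral part is skew-symmetric. If $c=\sqrt{ab}$ and the phases share a positive forcing term, this yields global Lipschitz stability among all measurable inclusions. For the constant kernel on a ball, every other $c$ admits a positive forcing term with a continuum of indistinguishable inclusions. Nevertheless, for every $c$, and also for truncated fractional kernels, a generic forcing term in a suitable $L^p$ space determines every measurable inclusion. In the Lipschitz stable case above, least squares with a small perimeter penalty recovers a $C^2$ inclusion exactly from data with uniformly small noise.

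\noindent\textbf{Keywords.} interface identification, nonlocal diffusion, Lipschitz stability, exact recovery.
\par}

\section{Introduction}
In a nonlocal diffusion model, points interact whenever their distance is below a horizon $\delta$ \cite{Du}. A medium made of two materials therefore needs three coefficients: $a$ for pairs of points in the first material, $b$ for pairs in the second, and $c$ for mixed pairs. Schuster, Vollmann and Schulz \cite{SVS} proposed to locate the interface in such a medium by fitting the state to one interior measurement, with a perimeter term as a safeguard against ill-posedness. Schuster and Schulz \cite{SS} derived the second shape derivative of this functional and tested a Newton-like method. These papers explain how to minimize. They do not discuss whether the measurement determines the interface, or whether the problem is ill-posed in the first place. We study these two questions.

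For the local equation $-\di(\alpha\nabla u)=f$, it is classical to regard the unknown $\alpha$ as the solution of a linear transport equation \cite{Richter,Alessandrini}. Bonito, Cohen, DeVore, Petrova and Welper \cite{BCDPW} proved H\"older stability with exponent $1/6$ from $H^1$ data, for strictly positive bounded $f$ and coefficients that are bounded in $H^1$. They also asked whether some forcing term determines every bounded measurable coefficient. For nonlocal models with interior data, D'Elia and Gunzburger \cite{DG} showed that a best fitting Lipschitz coefficient exists and analyzed its discretization. Uniqueness theorems for fractional equations, such as \cite{GRSU,Covi,UZ}, concern exterior measurements and interactions of infinite range. We know of no earlier uniqueness or stability theorem for the problem of \cite{SS}.

We assume throughout that $c$ lies strictly between $a$ and $b$ and that the inclusion $E$ keeps distance $\delta$ from the boundary. Our results are the following.
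\begin{itemize}
\item For integrable kernels in the sense of Section \ref{sec:model} and continuous forcing terms, the state equation is equivalent to a \emph{linear} equation for $\chi_E$, although the kernel is quadratic in $\chi_E$. If the region available to the inclusion is connected, we characterize those $E$ for which the states satisfy
\begin{equation}\label{eq:intro}
\|\chi_E-\chi_F\|_{L^2}\le C\|u_E-u_F\|_{L^2}\quad\text{for all measurable inclusions }F .
\end{equation}
Neither smoothness nor a perimeter bound is needed (Theorem \ref{thm:criterion}).
\item For the constant kernel on a ball, every positive continuous forcing term determines every inclusion \emph{if and only if} $c=\sqrt{ab}$ (Corollary \ref{cor:iff}). For truncated fractional kernels of any order, this choice of $c$ and a positive Lipschitz forcing term give uniqueness among Lipschitz inclusions (Theorem \ref{thm:geo}).
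\item For both kernel classes and every $c$, a generic forcing term in a suitable $L^p$ space determines every measurable inclusion, and even every measurable mixture of the materials (Theorem \ref{thm:generic}). This answers a nonlocal counterpart of the question in \cite{BCDPW}.
\item For integrable kernels, and under nondegeneracy conditions that the coefficients of the first experiment of \cite{SS} satisfy, a $C^2$ inclusion is the unique global minimizer of the regularized functional if the penalty and the maximum of the noise are small (Theorem \ref{thm:exact}). The perimeter term then causes no bias at all.
\end{itemize}

Section \ref{sec:model} fixes the model, and Section \ref{sec:linear} derives the linear equation. Section \ref{sec:geo} is devoted to the geometric mean and Section \ref{sec:generic} to generic forcing terms. In Section \ref{sec:exact} we return to the optimization problem and to the examples of \cite{SS}. Two longer proofs are given in the appendix.

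\section{Two-Phase Nonlocal Dirichlet Problems}\label{sec:model}
Let $d\ge2$, let $\Omega\subset\Rd$ be open and bounded, and suppose that
\[
D:=\{\xb\in\Omega:\dist(\xb,\partial\Omega)>\delta\}
\]
is nonempty. Functions on $\Omega$ or $D$ are extended by zero, sets that differ by a null set are identified, $\|\cdot\|_p$ is the $L^p$ norm, and $B_r:=B_r(0)$. The function $K:\Rd\to[0,\infty)$ and the constants $a,b,c,e>0$ are assumed to satisfy:
\begin{itemize}
\item[(K1)] $K$ is even and vanishes outside $B_\delta$.
\item[(K2)] $K$ has a positive lower bound a.e.\ on $B_\epsilon$ for some $\epsilon\in(0,\delta)$.
\item[(K3)] $(a-c)(c-b)>0$.
\end{itemize}
In line with \cite{SS}, we distinguish two classes:
\begin{itemize}
\item \emph{Integrable kernels}: $K\in L^2(\Rd)$. In this case we set $s:=0$.
\item \emph{Singular kernels}: $K(\zb)=|\zb|^{-d-2s}\chi_{B_\delta}(\zb)$ with $s\in(0,1)$.
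\end{itemize}
An \emph{inclusion} is a measurable set $E\subset D$, and a \emph{density} is a measurable function $\theta:D\to[0,1]$. For $\xb,\yb\in\Omega$ we put
\[
\sigma_\theta(\xb,\yb):=a\,\theta(\xb)\theta(\yb)+c\,\theta(\xb)(1-\theta(\yb))+c\,(1-\theta(\xb))\theta(\yb)+b\,(1-\theta(\xb))(1-\theta(\yb)),
\]
and $\sigma_\theta:=e$ outside $\Omega\times\Omega$. Given $f_1,f_2\in L^2(\Omega)$, we further set
\[
f_\theta:=\theta f_1+(1-\theta)f_2,\qquad \lambda_\theta:=(a-c)\theta+(c-b)(1-\theta).
\]
By (K3), $|\lambda_\theta|$ is bounded away from zero. If $\theta=\chi_E$, we use the subscript $E$. Then $\sigma_E(\xb,\yb)K(\xb-\yb)$ is the interface-dependent kernel of \cite{SS} with constant weights. One boundary weight $e$ suffices, since $E$ does not interact with $\Rd\setminus\Omega$.

The nonlocal operator and its bilinear form are
\begin{align*}
-\Lop_\theta u(\xb)&:=\int_{\Rd}(u(\xb)-u(\yb))\,\sigma_\theta(\xb,\yb)K(\xb-\yb)~d\yb,\\
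A_\theta(u,v)&:=\frac12\iint_{\Rd\times\Rd}(u(\xb)-u(\yb))(v(\xb)-v(\yb))\,\sigma_\theta(\xb,\yb)K(\xb-\yb)~d\yb d\xb .
\end{align*}
Let $V_c:=\{v\in L^2(\Omega):A_\theta(v,v)<\infty\}$. If $N|\zb|>\operatorname{diam}\Omega$ with $N\in\mathbb N$, a telescoping sum gives $\|v\|_2\le N\|v(\cdot+\zb)-v\|_2$. Together with (K2), this shows that $A_\theta(v,v)^{1/2}$ is equivalent on $V_c$ to the norm of $H^s(\Rd)$, uniformly in $\theta$.

\begin{definition}
The state $u_\theta\in V_c$ is the unique solution of $A_\theta(u_\theta,v)=\int_\Omega f_\theta v~d\xb$ for all $v\in V_c$.
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item If $K$ is integrable, then $\|w\|_p\le C\|\Lop_\theta w\|_{L^p(\Omega)}$ for $w\in L^2(\Omega)$ and $p\in\{1,2,\infty\}$, with $C$ independent of $\theta$.
\item If $K$ is singular and $f_1,f_2\in L^p(\Omega)$ with $p\ge2$ and $p>d/(2s)$, then $u_\theta$ is bounded.
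\end{enumerate}
\end{lemma}
\begin{proof}
(i) The case $p=2$ is coercivity. Solving the definition of $\Lop_\theta w(\xb)$ for $w(\xb)$ gives $|w|\le C(|\Lop_\theta w|+\|K\|_2\|w\|_2)$ on $\Omega$, which settles $p=\infty$. The case $p=1$ follows from $\|w\|_1=\int_\Omega(\Lop_\theta w)\,\Lop_\theta^{-1}(\sgn w)~d\xb$.

(ii) Let $q:=2d/(d-2s)$, $k>0$ and $v:=(u_\theta-k)_+$. Since $A_\theta(v,v)\le A_\theta(u_\theta,v)$, the Sobolev and H\"older inequalities give $\|v\|_q\le C|\{u_\theta>k\}|^{1-1/p-1/q}$. Hence
\[
|\{u_\theta>l\}|\le C(l-k)^{-q}\,|\{u_\theta>k\}|^{q(1-1/p)-1}\quad\text{for }l>k .
\]
The last exponent exceeds one, so Stampacchia's iteration lemma \cite[Chapter II, Lemma B.1]{KS} bounds $u_\theta$ from above. The same argument applies to $-u_\theta$.
\end{proof}

\section{A Linear Equation for the Inclusion}\label{sec:linear}
In this section $K$ is integrable and $f_1,f_2\in C(\overline\Omega)$, so all states are bounded. For $u\in L^\infty(\Omega)$ we define
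\[
T_uh(\xb):=\int_\Omega(u(\xb)-u(\yb))K(\xb-\yb)\,h(\yb)~d\yb,\qquad\xb\in\Omega .
\]
The kernel of $T_u$ is antisymmetric. Thus, for $h\in L^2(\Omega)$,
\begin{equation}\label{eq:skew}
\int_\Omega h\,T_uh~d\xb=0\qquad\text{and}\qquad|T_uh|\le2\|u\|_\infty\,K*|h| .
\end{equation}
We also need two functions that depend on $u$ but not on any inclusion, namely $g[u]:=(f_2+\Lop_\emptyset u)/(c-b)$ and
\begin{equation}\label{eq:mu}
\mu[u]:=\frac{f_1-c\,T_u1}{a-c}-\frac{f_2-b\,T_u1}{c-b}
=\frac{f_1}{a-c}-\frac{f_2}{c-b}+\frac{ab-c^2}{(a-c)(c-b)}\,T_u1 .
\end{equation}

\begin{lemma}\label{lem:linear}
For every inclusion $E$ and every $u\in L^\infty(\Omega)$,
\begin{equation}\label{eq:linear}
-\Lop_Eu-f_E=\lambda_E\big(T_u\chi_E-\mu[u]\chi_E-g[u]\big)\quad\text{a.e.\ in }\Omega .
\end{equation}
In particular, $u=u_E$ if and only if $\chi_E$ solves the linear equation $(T_u-\mu[u])\chi_E=g[u]$.
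\end{lemma}
\begin{proof}
On $\Omega\setminus E$ we have $-\Lop_Eu=(c-b)T_u\chi_E-\Lop_\emptyset u$, which gives \eqref{eq:linear} there. Points of $D$ only interact with points of $\Omega$. Hence, on $E$, we have $-\Lop_Eu=(a-c)T_u\chi_E+c\,T_u1$ and $-\Lop_\emptyset u=b\,T_u1$. The second identity yields $\mu[u]+g[u]=(f_1-c\,T_u1)/(a-c)$, and \eqref{eq:linear} follows from the first.
\end{proof}

For two inclusions $E,F$, we apply \eqref{eq:linear} to both of them with $u=u_E$. This gives an exact relation without any linearization error:
\begin{equation}\label{eq:diff}
\Lop_F(u_F-u_E)=\lambda_F\,\big(T_{u_E}-\mu[u_E]\big)h,\qquad h:=\chi_F-\chi_E .
\end{equation}
With Lemma \ref{lem:basic} and \eqref{eq:skew} we obtain the forward estimate
\begin{equation}\label{eq:forward}
\|u_E-u_F\|_p\le C\,|E\sd F|^{1/p}\quad\text{for }p\in\{1,2\}.
\end{equation}
For the opposite direction, Young's inequality shows for all $p\in[1,\infty]$ that
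\begin{equation}\label{eq:M}
\|\lambda_F^{-1}\Lop_Fw\|_{L^p(D)}\le M\|w\|_p,\qquad
M:=2\|K\|_1\max\Big\{\frac{\max(a,c)}{|a-c|},\frac{\max(b,c)}{|c-b|}\Big\}.
\end{equation}

\begin{definition}
Let $\kappa>0$. A function $\mu$ is $\kappa$-definite if $\mu\ge\kappa$ a.e.\ on $D$ or $\mu\le-\kappa$ a.e.\ on $D$.
\end{definition}

\begin{theorem}[Stability and Reconstruction]\label{thm:stab}
Let $K$ be integrable and $f_1,f_2\in C(\overline\Omega)$.
\begin{enumerate}[(i)]
\item If $\mu[u_E]$ is $\kappa$-definite, then
\begin{equation}\label{eq:stab}
\|\chi_E-\chi_F\|_p\le\frac M\kappa\,\|u_E-u_F\|_p\quad\text{for all inclusions $F$ and all }p\in[1,\infty].
\end{equation}
\item Let $\bar u\in L^\infty(\Omega)$ be any data for which $\mu[\bar u]$ is $\kappa$-definite. Then the equation $(T_{\bar u}-\mu[\bar u])\vartheta=g[\bar u]$ on $D$ has a unique solution $\vartheta\in L^2(D)$, and $\widehat E:=\{\vartheta>1/2\}$ satisfies
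\[
|\widehat E\sd E|\le\frac{4M^2}{\kappa^2}\,\|\bar u-u_E\|_2^2\quad\text{for every inclusion }E .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We multiply \eqref{eq:diff} by $h/\lambda_F$ and integrate. The term with $T_{u_E}$ vanishes by \eqref{eq:skew}, so \eqref{eq:M} gives
\[
\kappa\,|E\sd F|\le\Big|\int_D\mu[u_E]h^2~d\xb\Big|\le M\|u_E-u_F\|_p\,|E\sd F|^{1-1/p}.
\]
(ii) By \eqref{eq:skew}, one of the operators $\pm(T_{\bar u}-\mu[\bar u])$ is coercive on $L^2(D)$ with constant $\kappa$, and the Lax--Milgram theorem provides $\vartheta$. By \eqref{eq:linear}, $(T_{\bar u}-\mu[\bar u])(\chi_E-\vartheta)=\lambda_E^{-1}\Lop_E(u_E-\bar u)$ on $D$. Therefore $\kappa\|\chi_E-\vartheta\|_2\le M\|\bar u-u_E\|_2$. Finally, $|\chi_E-\vartheta|\ge1/2$ on $\widehat E\sd E$.
\end{proof}

The hypothesis of (ii) can be checked on the data, and the reconstruction needs no initial guess. We now relate $\mu$ to the jump of the state. Given $E$, let $\sigma_1$ take the values $a,c,e$ and let $\sigma_2$ take the values $c,b,e$ on $E$, $\Omega\setminus E$ and $\Rd\setminus\Omega$, respectively. We set
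\begin{equation}\label{eq:U}
m_i:=K*\sigma_i,\qquad U_i:=\frac{f_i+K*(\sigma_iu_E)}{m_i},\qquad\omega_E:=U_1-U_2 .
\end{equation}
These functions are continuous on $\overline\Omega$, and the $m_i$ are positive. The state equation says that $u_E=U_1$ on $E$ and $u_E=U_2$ on $\Omega\setminus E$. So $\omega_E$ is a continuous extension of the jump of $u_E$ across the interface.

\begin{lemma}\label{lem:jump}
We have $\mu[u_E]=\frac{m_2}{c-b}\,\omega_E$ a.e.\ on $E$ and $\mu[u_E]=\frac{m_1}{a-c}\,\omega_E$ a.e.\ on $D\setminus E$.
\end{lemma}
\begin{proof}
Let $u=u_E$. On $D$,
\[
m_1(u-U_1)=(a-c)T_u\chi_E+c\,T_u1-f_1,\qquad m_2(u-U_2)=(c-b)T_u\chi_E+b\,T_u1-f_2 .
\]
Hence $\mu[u]=\frac{m_2}{c-b}(u-U_2)-\frac{m_1}{a-c}(u-U_1)$, and we insert $u=U_1$ or $u=U_2$.
\end{proof}

\begin{theorem}[Characterization of Lipschitz Stability]\label{thm:criterion}
Let $K$ be integrable, $f_1,f_2\in C(\overline\Omega)$ and $D$ connected. For every inclusion $E$, the following are equivalent:
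\begin{enumerate}[(i)]
\item $\omega_E$ has no zero in $\overline D$.
\item The global estimate \eqref{eq:stab} holds for some $\kappa>0$.
\item There are $C,\ell_0>0$ such that $\|\chi_E-\chi_F\|_2\le C\|u_E-u_F\|_2$ for all inclusions $F$ with $|E\sd F|\le\ell_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), $\omega_E$ has one sign on the compact connected set $\overline D$. By (K3) and Lemma \ref{lem:jump}, $\mu[u_E]$ is $\kappa$-definite for some $\kappa$, which gives (ii). Clearly (ii) implies (iii). Now suppose that $\omega_E(\xb_0)=0$ with $\xb_0\in\overline D$. The set $S:=D\cap B_r(\xb_0)$ has positive measure. For $F:=E\sd S$, we combine \eqref{eq:skew} and \eqref{eq:diff} with Lemmas \ref{lem:basic} and \ref{lem:jump} to get
\[
\|u_E-u_F\|_2\le C\Big(\|K\|_2\,|S|+|S|^{1/2}\sup_S|\omega_E|\Big)=o\big(|S|^{1/2}\big)\quad\text{as }r\searrow0 .
\]
Thus (iii) fails.
\end{proof}

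\section{The Role of the Geometric Mean}\label{sec:geo}
If $c=\sqrt{ab}$, the data drop out of \eqref{eq:mu} and $\mu[u]$ equals
\[
\mu_0:=\frac{1}{\sqrt a-\sqrt b}\Big(\frac{f_1}{\sqrt a}-\frac{f_2}{\sqrt b}\Big).
\]
For $f_1=f_2=f$ this is $-f/c$. The kernel then has the product form known from the fractional conductivity equation \cite{Covi}.

\begin{theorem}\label{thm:geo}
Let $c=\sqrt{ab}$, let $f_1,f_2\in C(\overline\Omega)$, and let $\mu_0$ be $\kappa$-definite.
\begin{enumerate}[(i)]
\item If $K$ is integrable, then \eqref{eq:stab} holds for every inclusion $E$, and the reconstruction of Theorem \ref{thm:stab}(ii) applies to all bounded data.
\item If $K$ is singular and $f_1,f_2$ are Lipschitz continuous, then $u_E=u_F$ implies $E=F$ for all open inclusions $E,F$ with Lipschitz boundary.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is a special case of Theorem \ref{thm:stab}. Part (ii) requires a regularity estimate and is proved in Appendix \ref{app:singular}.
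\end{proof}

\begin{remark}
By (i) and \eqref{eq:forward}, the map $\chi_E\mapsto u_E$ is bi-Lipschitz in $L^2(\Omega)$. This is impossible for singular kernels and for the local equation, where the states form a precompact subset of $L^2(\Omega)$ while the indicator functions do not. Accordingly, $M$ grows like $\delta^{-2}$ under the scaling that leads to the local limit.
\end{remark}

For the constant kernel on a ball, no other value of $c$ has this property. In particular, the arithmetic and the harmonic mean fail.

\begin{theorem}\label{thm:counter}
Let $K=\chi_{B_\delta}$ and $c\ne\sqrt{ab}$. There are a Lipschitz continuous function $f>0$ on $\overline\Omega$ and disjoint balls $S,Z\subset D$ with $|S|<|Z|$ such that, for $f_1=f_2=f$, all inclusions $S\cup G$ with $G\subset Z$ and $|G|=|S|$ have the same state.
\end{theorem}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

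\begin{corollary}\label{cor:iff}
Let $K=\chi_{B_\delta}$. The map $E\mapsto u_E$ is injective on the set of inclusions for every positive $f_1=f_2\in C(\overline\Omega)$ if and only if $c=\sqrt{ab}$.
\end{corollary}

\section{Identifiability for Generic Forcing Terms}\label{sec:generic}
We now allow both kernel classes and show that forcing terms as in Theorem \ref{thm:counter} are exceptional. Our tool is the Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Hormander}: compactly supported distributions $v,w$ on $\Rd$ satisfy
\begin{equation}\label{eq:TL}
\conv\supp(v*w)=\conv\supp v+\conv\supp w .
\end{equation}
Its one-dimensional version is commonly applied in the time variable of inverse source problems, see, e.g., \cite{CLY}. Here it shows that an ambiguous state has to be regular on some ball.

\begin{lemma}\label{lem:support}
Let $\theta\ne\vartheta$ be densities with $u_\theta=u_\vartheta=:u$, and set $h:=\vartheta-\theta$. Then there is a ball $B\subset\Omega$ at positive distance from $\supp h$ such that $\inf_B|K*h|>0$ and
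\begin{equation}\label{eq:quot}
u=\frac{K*(hu)}{K*h}\quad\text{a.e.\ on }B .
\end{equation}
\end{lemma}
\begin{proof}
Let $Q:=\conv\supp h$ and $\widetilde K:=K\chi_{\Rd\setminus B_{\epsilon/2}}\in L^2(\Rd)$. By (K2) and \eqref{eq:TL}, the convex hull of $\supp(\widetilde K*h)$ contains $Q+\overline{B_\epsilon}$. So the continuous function $\widetilde K*h$ does not vanish identically outside the compact convex set $Q+\overline{B_{\epsilon/2}}$. We choose a ball $B$ outside this set on which $|\widetilde K*h|$ has a positive lower bound. On $B\times Q$ we have $\widetilde K(\xb-\yb)=K(\xb-\yb)$. Every point of $B$ lies within distance $\delta$ of a point of $D$, so $B\subset\Omega$.

For $\xb\in B$ we have $f_\vartheta(\xb)=f_\theta(\xb)$ and $\sigma_\vartheta(\xb,\yb)-\sigma_\theta(\xb,\yb)=\lambda_\theta(\xb)h(\yb)$. Hence every $v\in C_c^\infty(B)$ satisfies
\[
0=A_\vartheta(u,v)-A_\theta(u,v)=\int_Bv\,\lambda_\theta\,\big(u\,(K*h)-K*(hu)\big)~d\xb .
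\]
Since $\lambda_\theta\ne0$, the claim follows.
\end{proof}

We exclude \eqref{eq:quot} by forcing terms that are irregular everywhere. The idea that dense singularities make a single measurement sufficient appears in the work of Helin, Lassas and Oksanen on the wave equation \cite{HLO}. Let $\phi_{\xb,r}(\yb):=(1-|\yb-\xb|/r)_+$.

\medskip\noindent\textbf{Assumption (F1):}
$f_1-f_2\in L^\infty(\Omega)$ and $f_2\in L^p(\Omega)$, where $2\le p<\infty$ and, for singular kernels, $p>d/(2s)$. Moreover, for every ball $B\subset\Omega$,
\begin{equation}\label{eq:rough}
\sup_{B_r(\xb)\subset B}r^{s-d}\Big|\int_\Omega f_2\,\phi_{\xb,r}~d\yb\Big|=\infty .
\end{equation}

\noindent\textbf{Assumption (F2):}
$K$ is integrable, and its distributional derivatives up to some order $k\ge1$ are finite measures. Moreover, $f_1,f_2\in C(\overline\Omega)$, and neither of them belongs to $W^{k,\infty}(B)$ for any ball $B\subset\Omega$.

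\begin{remark}[Genericity]\label{rem:generic}
Choose $p$ in (F1) with $sp<d$, which is always possible since $2s<d$. The functionals in \eqref{eq:rough} have norm $Cr^{s-d/p}$ on $L^p(\Omega)$, and these norms are unbounded. We apply the Banach--Steinhaus theorem to a countable base of balls and find that \eqref{eq:rough} holds on a dense $G_\delta$ subset of $L^p(\Omega)$. An explicit element is $\sum_j2^{-j}|\xb-\xb_j|^{-\beta}$, with $(\xb_j)$ dense in $\Omega$ and $s<\beta<d/p$.

Similarly, the sets $\{f:\|f\|_{W^{k,\infty}(B)}\le n\}$ are closed and nowhere dense in $C(\overline\Omega)$, so the condition on $f_1,f_2$ in (F2) is generic there. For $K=\chi_{B_\delta}$ we may take $k=1$, and every continuous nowhere Lipschitz function qualifies.
\end{remark}

\begin{theorem}[Generic Identifiability]\label{thm:generic}
Let $K$ be integrable or singular.
\begin{enumerate}[(i)]
\item Under (F1), the map $\theta\mapsto u_\theta$ is injective on the set of all densities.
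\item Under (F1) or (F2), if $E$ is an inclusion and $\theta$ a density with $u_\theta=u_E$, then $\theta=\chi_E$.
\item Under (F1) or (F2), if $E,F_n$ are inclusions with $\|u_{F_n}-u_E\|_2\to0$, then $|F_n\sd E|\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $\theta\neq\vartheta$ have the same state $u$, and take $B$ from Lemma \ref{lem:support}.

\noindent\textbf{Integrable kernels:}
Since $K,hu\in L^2$, formula \eqref{eq:quot} shows that $u$ is bounded on $B$. Then $f_\theta=-\Lop_\theta u$ is bounded on $B$, and so is $f_2$. This contradicts \eqref{eq:rough} with $s=0$.

\noindent\textbf{Singular kernels:}
By Lemma \ref{lem:basic}, $u$ is bounded. In \eqref{eq:quot} we may replace $K$ by $\widetilde K$, which has bounded variation. Hence $u$ is Lipschitz continuous on $B$. Let $B'$ be the concentric ball of half the radius. Then $|u(\yb)-u(\yb+\zb)|\le C|\zb|$ for a.e.\ $\yb\in B'$ and $\zb\in\Rd$. Moreover, $|\phi_{\xb,r}(\yb)-\phi_{\xb,r}(\yb+\zb)|\le\min(1,|\zb|/r)\le(|\zb|/r)^s$. For $B_r(\xb)\subset B'$ we conclude that
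\[
\Big|\int_\Omega f_\theta\,\phi_{\xb,r}~d\yb\Big|=|A_\theta(u,\phi_{\xb,r})|\le Cr^{d-s}\int_{B_\delta}|\zb|^{1-s-d}~d\zb\le Cr^{d-s}.
\]
As $f_\theta-f_2$ is bounded, this again contradicts \eqref{eq:rough}.

(ii) Only (F2) remains to be considered. Suppose that $\theta\ne\chi_E$, and take $B$ from Lemma \ref{lem:support}. The state $u_E$ is bounded, and convolution with $K$ maps $L^\infty$ to $W^{k,\infty}$. So \eqref{eq:quot} gives $u_E\in W^{k,\infty}(B)$. In the notation of \eqref{eq:U}, the functions $\widetilde f_i:=m_iu_E-K*(\sigma_iu_E)$ then belong to $W^{k,\infty}(B)$ as well, and we take their continuous representatives. By the state equation, the two relatively closed sets $\{f_i=\widetilde f_i\}$ cover almost all of $B$, and thus all of it. One of them contains a ball, in contradiction to (F2).

(iii) It suffices to treat a subsequence along which $\chi_{F_n}$ converges weakly-$*$ in $L^\infty$ to a density $\theta$. Testing with tensor products shows that $\sigma_{F_n}\to\sigma_\theta$ weakly-$*$ in $L^\infty(\Rd\times\Rd)$. We pass to the limit in the state equation as in the theory of nonlocal $H$-convergence \cite{BRS,BE}. Fix $v\in V_c$ and $r>0$. On $\{|\xb-\yb|>r\}$, the functions
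\[
(u_{F_n}(\xb)-u_{F_n}(\yb))(v(\xb)-v(\yb))K(\xb-\yb)
\]
converge in $L^1$. The states are bounded in $V_c$, so by the Cauchy--Schwarz inequality the contribution of $\{|\xb-\yb|\le r\}$ tends to zero with $r$, uniformly in $n$. Therefore $A_\theta(u_E,v)=\int_\Omega f_\theta v~d\xb$, that is, $u_\theta=u_E$. By (ii) we have $\theta=\chi_E$, and so $|F_n\sd E|=|E|+\int_\Omega\chi_{F_n}(1-2\chi_E)~d\xb\to0$.
\end{proof}

\section{Exact Recovery by the Regularized Problem}\label{sec:exact}
Given data $\bar u$ and $\nu\ge0$, the reduced functional of \cite{SS} extends to all inclusions as
\[
J^{red}(F):=\|u_F-\bar u\|_2^2+\nu\Per(F),
\]
where $\Per$ is the distributional perimeter and the last term is omitted if $\nu=0$. By \eqref{eq:forward} and \eqref{eq:stab}, the \emph{squared} misfit can be comparable to the \emph{first} power of $|E\sd F|$. It then acts like the $L^1$ fidelity term of Chan and Esedo\=glu \cite{CE}, which leaves smooth shapes unchanged under a small total variation penalty. We use a calibration argument of the same kind.

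\begin{theorem}[Exact Recovery]\label{thm:exact}
Let $K$ be integrable, $f_1,f_2\in C(\overline\Omega)$, and let $E$ be a nonempty open inclusion with $C^2$ boundary $\Gamma$. Write $\eta:=\|\bar u-u_E\|_\infty$. In each of the following cases there is a $\nu_0>0$, independent of $\bar u$, such that $E$ is the unique minimizer of $J^{red}$ among all inclusions:
\begin{enumerate}[(i)]
\item $\mu[u_E]$ is $\kappa$-definite for some $\kappa>0$, and $\eta,\nu\in[0,\nu_0]$.
\item (F2) holds, the jump $\omega_E$ has no zero on $\Gamma$, $0<\nu\le\nu_0$ and $\eta\le\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N\subset\Omega$ be an open neighborhood of $\Gamma$. In case (ii), Lemma \ref{lem:jump} allows us to choose $N$ such that $|\mu[u_E]|\ge2\kappa$ a.e.\ on $N\cap D$ for some $\kappa>0$. For an inclusion $F\ne E$ we set
\[
h:=\chi_F-\chi_E,\quad w:=u_F-u_E,\quad\ell_1:=|(E\sd F)\cap N|,\quad\ell_2:=|(E\sd F)\setminus N|,\quad\ell:=\ell_1+\ell_2 .
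\]
Choose $\Xb\in C_c^1(N,\Rd)$ with $|\Xb|\le1$ that equals the outer unit normal on $\Gamma$, and let $O:=\Rd\setminus\supp\Xb$. Suppose that $F$ has finite perimeter. Then $\Per(E)=\int_E\di\Xb~d\xb$ and $\int_F\di\Xb~d\xb\le\Per(F;\supp\Xb)$, so
\[
\Per(F)-\Per(E)\ge\Per(F;O)-C\ell .
\]
Let $\zeta$ be a smooth function that vanishes near $\supp\Xb$ and equals one outside $N$. Since $\chi_E$ is locally constant on $O$, the Sobolev inequality in $BV(\Rd)$ gives
\[
\ell_2^{1-1/d}\le\|\zeta h\|_{d/(d-1)}\le C\big(\Per(F;O)+\ell\big).
\]
We expand the squared misfit and use $\|w\|_1\le C\ell$ from \eqref{eq:forward}. With constants $c_0,C_0>0$ that do not depend on $F$, $\bar u$ or $\nu$, this yields
\begin{equation}\label{eq:growth}
J^{red}(F)-J^{red}(E)\ge\|w\|_2^2-C_0(\eta+\nu)\ell+c_0\,\nu\,\ell_2^{1-1/d}.
\end{equation}
If $F$ has infinite perimeter, then \eqref{eq:growth} is trivial for $\nu>0$, and for $\nu=0$ it only uses \eqref{eq:forward}.

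In case (i), \eqref{eq:stab} gives $\|w\|_2^2\ge(\kappa/M)^2\ell$. The right-hand side of \eqref{eq:growth} is thus positive for small $\nu_0$.

In case (ii), we fix $\ell_0>0$ with $2\|u_E\|_\infty\|K\|_2\,\ell_0^{1/2}\le\kappa$ and $2C_0\ell_0^{1/d}<c_0$. Let first $\ell\le\ell_0$. Then $|T_{u_E}h|\le\kappa$ by \eqref{eq:skew}, and so $|(T_{u_E}-\mu[u_E])h|\ge\kappa$ on $(E\sd F)\cap N$. The operators $\Lop_F$ are uniformly bounded on $L^2(\Omega)$, so \eqref{eq:diff} gives $\|w\|_2^2\ge c_1\ell_1$ with $c_1>0$. Hence the right-hand side of \eqref{eq:growth} is at least
\[
(c_1-2C_0\nu)\,\ell_1+\nu\,\ell_2^{1-1/d}\big(c_0-2C_0\ell_0^{1/d}\big),
\]
which is positive if $2C_0\nu_0<c_1$. For $\ell>\ell_0$, Theorem \ref{thm:generic}(iii) provides a constant $c_2>0$ with $\|w\|_2^2\ge c_2$. It then suffices to require $2C_0\nu_0|D|<c_2$ as well.
\end{proof}

\begin{example}
The first experiment of \cite{SS} uses $d=2$, $\delta=0.1$, $K=\delta^{-4}\chi_{B_\delta}$, $(a,c,b,e)=(0.1,1,10,1)$ and $f_1=-f_2=10$. Here $c$ happens to be the geometric mean of $a$ and $b$. We find $\mu_0=-110/9$ and $M=2000\pi/9$, so that
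\[
\|\chi_E-\chi_F\|_p\le\frac{200\pi}{11}\,\|u_E-u_F\|_p\quad\text{for all inclusions $E,F$ and all }p\in[1,\infty].
\]
In the continuous model, the inclusion can be computed by one linear solve, and a disk in $D$ is the unique minimizer of $J^{red}$ for small $\eta$ and $\nu$.

The second experiment has a singular kernel, $(a,c,b)=(10,5,1)$ and the same $f_1,f_2$. By Remark \ref{rem:generic} and Theorem \ref{thm:generic}, all inclusions become identifiable once a generic, arbitrarily small function in $L^p(\Omega)$ is added to the forcing term. For the unperturbed forcing term, our results do not decide uniqueness.
\end{example}

\section{Conclusion}
For integrable kernels and continuous forcing terms, the two-phase identification problem considered here is a linear integral equation for the indicator function. When the multiplier $\mu$ is definite, the problem is globally Lipschitz stable without regularization, and smooth inclusions are recovered exactly from data with uniformly small noise. For the constant kernel on a ball, the geometric mean is the only coupling for which positivity of the forcing term guarantees uniqueness. For all intermediate couplings and both kernel classes, uniqueness holds for generic forcing terms, which are irregular. We have not settled uniqueness for constant forcing terms when $c\ne\sqrt{ab}$, nor whether Theorem \ref{thm:geo}(ii) extends to measurable inclusions.

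\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:geo}(ii)}\label{app:singular}
We would like to test the state equation with piecewise constant functions, which do not belong to $V_c$ if $s\ge1/2$. The next lemma makes this possible. Its proof adapts the localized translations of Savar\'e \cite{Savare}, which were applied to the fractional Laplacian in \cite{BN}.

\begin{lemma}\label{lem:reg}
Let $K$ be singular, let $f_1,f_2$ be Lipschitz continuous, and let $E$ be an open inclusion with Lipschitz boundary. Then $u_E\in H^{s+\beta}_{loc}(\Omega)$ for every $\beta\in(0,1/2)$.
\end{lemma}
\begin{proof}
The state $u=u_E$ is bounded by Lemma \ref{lem:basic}. Let $P:=E$ if $a>b$, and $P:=\Omega\setminus E$ otherwise. Fix $\xb_0\in\Omega$. As $\partial E$ is Lipschitz, there are $r>0$ with $B_{3r}(\xb_0)\subset\Omega$ and an open cone $\mathcal C$ such that $\xb+\zb\in P$ for all $\xb\in P\cap B_{2r}(\xb_0)$ and $\zb\in\mathcal C\cap B_r$. Choose $\zeta\in C_c^\infty(B_{2r}(\xb_0),[0,1])$ with $\zeta=1$ on $B_r(\xb_0)$.

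For small $\zb\in\mathcal C$, the map $\Phi(\xb):=\xb+\zeta(\xb)\zb$ is a diffeomorphism with $\Phi(\Omega)=\Omega$, $\Phi(P)\subset P$ and $\det D\Phi=1+O(|\zb|)$. By (K3) and the form of $K$,
\begin{align*}
\sigma_E(\xb,\yb)&\le\sigma_E(\Phi(\xb),\Phi(\yb)),\\
K(\xb-\yb)&\le(1+C|\zb|)\,K(\Phi(\xb)-\Phi(\yb))+C\chi_{\{\delta-|\zb|\le|\xb-\yb|<\delta\}} .
\end{align*}
For $v:=u\circ\Phi$, a change of variables therefore gives $A_E(v,v)\le A_E(u,u)+C|\zb|$. Since $|\Phi(E)\sd E|\le C|\zb|$, we also have
\[
\Big|\int_\Omega f_E(v-u)~d\xb\Big|\le\|u\|_\infty\,\big\|(f_E\circ\Phi^{-1})\det D\Phi^{-1}-f_E\big\|_1\le C|\zb| .
\]
By the state equation,
\[
A_E(v-u,v-u)=A_E(v,v)-A_E(u,u)-2\int_\Omega f_E(v-u)~d\xb\le C|\zb| .
\]
Let $\varrho\in C_c^\infty(B_{r/2}(\xb_0))$ and $w:=\varrho u$. For $|\zb|<r/2$ we have
\[
w(\cdot+\zb)-w=\varrho(\cdot+\zb)(v-u)+(\varrho(\cdot+\zb)-\varrho)u,
\]
and hence $\|w(\cdot+\zb)-w\|_{H^s}^2\le C|\zb|$ for small $\zb\in\mathcal C$. For a basis $\zb_1,\dots,\zb_d\in\mathcal C$ of $\Rd$ and all $t>0$, it follows that
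\[
\int_{\Rd}(1+|\xi|^2)^s\,|\exp(it\,\zb_j\cdot\xi)-1|^2\,|\widehat w(\xi)|^2~d\xi\le C\min(t,1).
\]
We multiply by $t^{-1-2\beta}$ and integrate over $t>0$. This shows that $(1+|\xi|^2)^s|\zb_j\cdot\xi|^{2\beta}|\widehat w|^2$ is integrable for each $j$. Thus $w\in H^{s+\beta}(\Rd)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}(ii)]
Let $u:=u_E=u_F$, and let $\Sigma_\rho$ be the $\rho$-neighborhood of $\Sigma:=\partial E\cup\partial F$. We choose $\beta\in(\max(0,2s-1),s)$ and $t\in(1/2,1)$ with $t+\beta<s+1/2$. For small $\rho$, the set $\Sigma_\rho$ is covered by finitely many strips of width $C\rho$ around Lipschitz graphs. Flattening these graphs and applying the trace theorem on parallel hyperplanes gives $\|v\|_{L^1(\Sigma_\rho)}\le C\rho\|v\|_{H^t(\Rd)}$. We also have $\|v(\cdot+\zb)-v\|_{H^t}\le C|\zb|^\beta\|v\|_{H^{t+\beta}}$. Since $\Sigma$ is a compact subset of $\Omega$, Lemma \ref{lem:reg} yields
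\begin{equation}\label{eq:strip}
\|u(\cdot+\zb)-u\|_{L^1(\Sigma_\rho)}\le C\rho\,|\zb|^\beta\quad\text{for small $\rho$ and }|\zb| .
\end{equation}

Set $\alpha_E:=\sqrt a\,\chi_E+\sqrt b\,(1-\chi_E)$, define $\alpha_F$ in the same way, and let
\[
\varphi:=\frac{\alpha_F}{\alpha_E}-1,\qquad\psi:=\frac{\alpha_E}{\alpha_F}-1 .
\]
These functions are bounded, vanish outside $D$ and are locally constant off $\Sigma$. For small $\rho$, the mollification $\varphi_\rho$ at scale $\rho$ belongs to $C_c^\infty(\Omega)$ and satisfies
\[
|\varphi_\rho(\xb+\zb)-\varphi_\rho(\xb)|\le C\min(1,|\zb|/\rho)\,\chi_{\Sigma_{|\zb|+\rho}}(\xb).
\]
Because $(|\zb|+\rho)\min(1,|\zb|/\rho)\le2|\zb|$, estimate \eqref{eq:strip} shows that
\[
\int_{\Rd}|u(\xb+\zb)-u(\xb)|\,|\varphi_\rho(\xb+\zb)-\varphi_\rho(\xb)|~d\xb\le C|\zb|^{1+\beta}
\]
uniformly in $\rho$. For $|\zb|$ bounded away from zero, this bound is trivial. The function $|\zb|^{1+\beta}K(\zb)$ is integrable. By dominated convergence in $\zb$, the integral $A_E(u,\varphi)$ thus converges absolutely and equals $\int_\Omega f_E\varphi~d\xb$. Likewise, $A_F(u,\psi)=\int_\Omega f_F\psi~d\xb$.

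On $\Omega\times\Omega$ we have $\sigma_E(\xb,\yb)=\alpha_E(\xb)\alpha_E(\yb)$, and similarly for $F$. Consequently,
\[
\sigma_E(\xb,\yb)(\varphi(\xb)-\varphi(\yb))=\alpha_F(\xb)\alpha_E(\yb)-\alpha_E(\xb)\alpha_F(\yb)=-\sigma_F(\xb,\yb)(\psi(\xb)-\psi(\yb)).
\]
If $|\xb-\yb|<\delta$ and one of the two points lies outside $\Omega$, then $\varphi$ and $\psi$ vanish at both. Therefore
\[
0=A_E(u,\varphi)+A_F(u,\psi)=\int_\Omega f_E\varphi+f_F\psi~d\xb=-(\sqrt a-\sqrt b)^2\int_{E\sd F}\mu_0~d\xb .
\]
As $\mu_0$ is $\kappa$-definite, we get $|E\sd F|=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}\label{app:counter}
\begin{proof}
We construct one function $u$ for which $f:=-\Lop_{S\cup G}u$ is positive, Lipschitz continuous and independent of $G$. After a translation, there is an $r\in(0,\delta/2]$ with $\overline{B_r}\subset D$. Then $B_r\subset B_\delta(\xb)\subset\Omega$ for every $\xb\in B_r$. We set $Z:=B_{r/2}$, $R:=\delta+r/2$ and
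\[
\psi(\xb):=(|\xb|-R)_+^2,\qquad q(\xb):=\int_{B_\delta}\psi(\xb+\zb)-\psi(\xb)~d\zb .
\]
The function $q$ is locally Lipschitz continuous and vanishes on $\overline Z$. It is positive elsewhere, because $\psi$ is convex and, for $|\xb|>r/2$, not affine on the radial diameter of $B_\delta(\xb)$. Let $u^0:=(H-\psi)\chi_\Omega$. If the constant $H$ is large enough, then for $\xb\in\Omega$
\begin{equation}\label{eq:background}
-\Lop_\emptyset u^0(\xb)=b\,q(\xb)+\int_{B_\delta(\xb)\setminus\Omega}e\,(H-\psi(\xb))-b\,(\psi(\yb)-\psi(\xb))~d\yb\ \ge\ b\,q(\xb).
\end{equation}

Let $S$ be a ball with $\overline S\subset B_r\setminus\overline Z$ and volume $\ell<|Z|$, and put
\[
n_1:=2a\ell+c\,(|B_\delta|-2\ell),\qquad n_2:=2c\ell+b\,(|B_\delta|-2\ell).
\]
We choose nonnegative functions $\phi_1\in C_c^\infty(S)$ and $\phi_2\in C_c^\infty(B_r\setminus(\overline S\cup\overline Z))$ with integral one. We also choose a positive Lipschitz function $\rho$ on $\overline S$ with $\rho=bq$ on $\partial S$ and $\int_S\rho~d\xb=c\int_Sq~d\xb$. Since $ab\ne c^2$, for every $\tau>0$ there are numbers $t_1,t_2=O(\tau)$ with
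\[
at_1+ct_2=ct_1+bt_2=-\tau .
\]
Now we define
\[
v:=\frac{\rho-cq}{n_1}\,\chi_S+t_1\phi_1+t_2\phi_2,\qquad u:=u^0+v .
\]
Let $E=S\cup G$ with $G\subset Z$ and $|G|=\ell$, and let $f:=-\Lop_Eu$. Note that $\int_Ev~d\xb=t_1$ and $\int_{\Omega\setminus E}v~d\xb=t_2$.

\noindent\textbf{Inside $B_r$:}
All points of $B_r$ interact with each other, and $\psi=0$ on $B_R$. Hence $f=cq+n_1v+\tau$ on $E$, and $f=bq+n_2v+\tau$ on $B_r\setminus E$. On $Z$ we have $q=v=0$, so both expressions agree there. Thus, whatever $G$ is,
\begin{equation}\label{eq:inner}
f=\rho+n_1t_1\phi_1+\tau\ \text{ on }S,\qquad f=bq+n_2t_2\phi_2+\tau\ \text{ on }B_r\setminus S .
\end{equation}

\noindent\textbf{Outside $B_r$:}
Here $f=-\Lop_\emptyset u+(c-b)(T_u\chi_S+T_u\chi_G)$, and
\[
T_u\chi_G(\xb)=(u(\xb)-H)\,|G\cap B_\delta(\xb)|=0 .
\]
Indeed, the first factor vanishes for $r\le|\xb|\le R$ and the second for $|\xb|\ge R$. So $f$ is again independent of $G$. Moreover, $\|v\|_1\le C(\ell+\tau)$ with $C$ independent of $S$, $\rho$, $\phi_1$ and $\phi_2$. By \eqref{eq:background}, we get $f\ge bq-C(\ell+\tau)$ on $\Omega\setminus B_r$.

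The function $q$ has a positive lower bound on $\Omega\setminus B_r$ and on $\supp\phi_2$. Choosing first $\ell$ and then $\tau$ small enough, we obtain $\inf_\Omega f>0$. Finally, \eqref{eq:inner} and the boundary values of $\rho$ show that $f$ is Lipschitz continuous on $B_r$. On $\Omega\setminus(\overline S\cup\overline Z)$, it coincides with
\[
(K*\sigma_2)\,(H-\psi+t_2\phi_2)-K*(\sigma_2u),
\]
where $\sigma_2$ is as in \eqref{eq:U}. This function is locally Lipschitz continuous on $\Rd$, since $K$ has bounded variation. Hence $f$ extends to a positive Lipschitz function on $\overline\Omega$, and $u$ is the state of every inclusion $S\cup G$ as above.
\end{proof}

\end{document}
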